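\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\begin{document}

\title{Channel Capture with Transmitter-Count Feedback: Group Splitting Is Optimal for $n\le 11$ and Suboptimal for All Large $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $n$ indistinguishable users who know $n$, share one slotted channel, and are told after every slot how many of them transmitted. Neely proposed a group splitting algorithm, conjectured that it minimizes the expected time to the first success for every $n$, and proved this for $n\in\{1,2,3,4,6\}$. The conjecture is shown to be false: For some constant $\epsilon>0$ and all sufficiently large $n$, another algorithm is faster by at least $\epsilon$. On a rare sequence of feedback values, that algorithm causes a deliberate collision and decodes from it a group that is likely to contain one user. In the other direction, splitting is proven to be optimal for all $n\le 11$, and to be within $0.0004$ slots of optimal for every $n$.
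\end{abstract}

\section{Introduction}

This paper treats the problem of quickly selecting one user from a population of $n$ identical users of a slotted channel. The channel is \emph{captured} on the first slot with exactly one transmitter. The number of transmitters is announced after each slot, so a collision typically divides the users into two groups of known sizes. The \emph{splitting algorithm} of Neely \cite{neely} keeps the more promising group and silences the other. Let $z_n$ be its expected capture time, and let $z_n^*$ be the infimum over all algorithms. It is conjectured in \cite{neely} that $z_n^*=z_n$ for all $n$.

The first part of this paper disproves the conjecture. Theorem \ref{thm:false} shows that $z_n-z_n^*$ is bounded away from zero for all sufficiently large $n$. The second part shows that little can be gained over splitting. Theorem \ref{thm:converse} establishes $z_n^*=z_n$ for $n\le 11$ and $z_n-z_n^*\le 0.0004$ for all $n$. The smallest $n$ for which splitting is suboptimal is not determined.

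\subsection{Channel capture and virtual devices}

The work \cite{neely} proves $z_n^*=z_n$ for $n\in\{1,2,3,4,6\}$ and singles out $n=5$ as unresolved. To the author's knowledge, no further case has been settled. The converse in \cite{neely} merges users into two or three identical \emph{virtual devices} that can send several packets at once. This requires the group sizes to share a factor of 2 or 3. The converse of the current paper builds on that idea and removes the divisibility requirement. It also treats two groups that each have at least four users.

Related symmetry breaking problems have different objectives. The work \cite{aps} uses threshold questions and counts of affirmative answers to find the largest member of a sample. The work \cite{zcy} studies error exponents for giving distinct names to all users of a noisy channel.

\subsection{Counting feedback and coin weighing}

Pippenger \cite{pippenger} shows that transmitter counts allow throughput arbitrarily close to 1, so collisions can be valuable as measurements. The coin weighing constructions of \cite{lindstrom}\cite{cantor-mills} combine several counts into one integer whose digits reveal several unknowns. The decoding step of Section \ref{sec:false} borrows this idea. The obstacle in the capture problem is that decoding needs many slots of preparation, while splitting finishes in at most 2.4 slots on average. The new ingredient is a way to make the preparation almost free.

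\subsection{Model}

Slots are indexed by $t\in\{1,2,\ldots\}$. The number of transmitters $F[t]$ is reported to everyone, without error, at the end of slot $t$. The users know $n$ and have no labels. As in \cite{neely}, they all apply the same measurable decision rule to the past feedback, their own past decisions, and their own random seed. The seeds are independent and uniform on $[0,1)$. The capture time is $Z=\inf\{t:F[t]=1\}$, and $z_n^*$ is the infimum of $\expect{Z}$ over all rules.

\subsection{Outline}

Section \ref{sec:split} reviews splitting and finds its limiting behavior. Section \ref{sec:false} constructs the faster algorithm. Section \ref{sec:converse} proves the converse, using a lemma on two large groups that is established in Section \ref{sec:two}.

\section{The splitting algorithm}\label{sec:split}

\subsection{The recursion}

Let $P_{n,p}(k)=\binom nk p^k(1-p)^{n-k}$. Under splitting, each user transmits with probability $p_n$. Feedback $0$ or $n$ causes a restart. After feedback $k\in\{2,\ldots,n-1\}$, the algorithm is run on either the $k$ transmitters or the $n-k$ others, whichever is faster. Thus $z_1=1$ and, for $n\geq2$,
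\begin{equation}\label{eq:ratio}
z_n=\min_{0<p<1}\frac{1+\sum_{k=2}^{n-1}\min\{z_k,z_{n-k}\}P_{n,p}(k)}{1-p^n-(1-p)^n},
\end{equation}
with minimizer $p_n$. The following rounded values are taken from \cite{neely}.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}\hline
$n$&2&3&4&5&6&7\\ \hline\hline
$p_n$&0.5&0.411972&0.302995&0.238640&0.191461&0.166629\\ \hline
$z_n$&2&1.78795&2.13454&2.15575&2.26246&2.27543\\ \hline
\end{tabular}
\end{center}
Let $m_{n,k}$ be the expected remaining time after feedback $k$. That is, $m_{n,0}=m_{n,n}=z_n$, $m_{n,1}=0$, and $m_{n,k}=\min\{z_k,z_{n-k}\}$ otherwise. Then \eqref{eq:ratio} gives
\begin{equation}\label{eq:bellman}
z_n\le 1+\sum_{k=0}^n m_{n,k}P_{n,p}(k)\quad\forall p\in[0,1],\qquad\mbox{with equality at }p=p_n.
\end{equation}

\subsection{Large populations}

\begin{lem}\label{lem:range}
For $n\geq2$ we have $1.75\le z_n\le2.4$.
\end{lem}
\begin{proof}
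The table covers $n\le7$. Fix $n\geq8$ and use induction. Both $P_{n,p}(1)$ and $P_{n,p}(n-1)$ are at most $(1-1/n)^{n-1}<0.4$. So the numerator of \eqref{eq:ratio} exceeds $1.75$ times the denominator by at least $1-1.75P_{n,p}(1)-0.75P_{n,p}(n-1)\geq0$.

For the upper bound, choose $p$ so that $s=p/(1-p)=1.2/n$. Subtract $2.4$ times the denominator from the numerator and divide by $(1-p)^n$. Since $\binom nk s^k\le1.2^k/k!$, the result is
$$1-1.4ns+\sum_{k=2}^{n-1}(m_{n,k}-1.4)\binom nk s^k+s^n\le-0.68+0.6\frac{1.2^2}{2}+0.388\frac{1.2^3}{6}+\sum_{k\geq4}\frac{1.2^k}{k!}<0.$$
\end{proof}

\begin{lem}\label{lem:limit}
The limit $z_\infty=\lim_n z_n$ exists and $z_\infty>2.1$. Define $m_0=z_\infty$, $m_1=0$, and $m_k=\min\{z_k,z_\infty\}$ for $k\geq2$. There is a $\lambda\in(0,\infty)$ such that, with $\pi_k=e^{-\lambda}\lambda^k/k!$,
\begin{equation}\label{eq:poisson}
z_\infty=1+\sum_{k\geq0}\pi_km_k.
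\end{equation}
\end{lem}
\begin{proof}
Let $\underline z$ and $\overline z$ be the lower and upper limits of $z_n$. Take a subsequence on which $z_n\to\underline z$ and $np_n\to\lambda\in[0,\infty]$. If $\lambda=0$, the denominator in \eqref{eq:ratio} tends to zero, contradicting Lemma \ref{lem:range}. If $\lambda=\infty$, then $P_{n,p_n}(1)\to0$, and \eqref{eq:bellman} gives $\underline z\geq1+1.75(0.6)+0.4>2.4$, again a contradiction. So $0<\lambda<\infty$. Define
$$\Gamma(z)=1+\pi_0z+\sum_{k\geq2}\pi_k\min\{z_k,z\}.$$
Fatou's lemma along the subsequence gives $\underline z\geq\Gamma(\underline z)$. Using $p=\lambda/n$ in \eqref{eq:bellman} gives $\overline z\le\Gamma(\overline z)$, because the $m_{n,k}$ are bounded and the binomial laws converge in total variation. Hence $\overline z-\underline z\le(1-\pi_1)(\overline z-\underline z)$. This proves convergence and \eqref{eq:poisson}. Finally, $\pi_1\le1/e$ implies $z_\infty\geq1+1.75(1-1/e)>2.1$.
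\end{proof}

\section{A faster algorithm for large $n$}\label{sec:false}

Splitting discards the sizes of all silenced groups. The algorithm of this section combines many such sizes to measure a few small groups at once.

\begin{thm}\label{thm:false}
There exist $\epsilon>0$ and $n_0$ such that $z_n^*\le z_n-\epsilon$ for all $n\geq n_0$.
\end{thm}

The next three subsections prove this theorem.

\subsection{The algorithm}

Let $\mathcal D=\{1,6,6^2,\ldots,6^7\}$ and $r=6^7$. The parameters are integer \emph{targets} $k_1,\ldots,k_r\geq2$ and positive \emph{rates} $\sigma_1,\ldots,\sigma_r$ and $(\rho_d)_{d\in\mathcal D}$. They do not depend on $n$. Assume $n$ exceeds the sum of the rates.

Before slot 1, each user privately draws one type. It is a \emph{filler of type $t$} with probability $\sigma_t/n$, it is \emph{marked with $d$} with probability $\rho_d/n$, and otherwise it is passive. Let $N_t$ be the number of fillers of type $t$, and let $M_d$ be the number of users marked with $d$.
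\begin{itemize}
\item Slot $t\in\{1,\ldots,r\}$: The fillers of type $t$ transmit, and so do the users with marks $d\geq t$. Thus
\begin{equation}\label{eq:Ft}
F[t]=N_t+\sum_{d\geq t}M_d.
\end{equation}
If $F[t]=k_t$, go to the next slot. If $F[t]=1$, stop. Otherwise switch to splitting, treating slot $t$ as its first slot. The expected remaining time is then $m_{n,F[t]}$.
\item Slot $r+1$: All fillers transmit. A user marked with $d$ was counted on exactly $d$ of the first $r$ slots, so everyone can now compute
$$Y=\sum_{t=1}^rk_t-F[r+1]=\sum_{d\in\mathcal D}dM_d.$$
\item Slot $r+2$: Write $Y$ in base 6. If some place value $d\in\mathcal D$ has digit 1, the users marked with the smallest such $d$ transmit. If there is still no success, all $n$ users restart with splitting.
\end{itemize}
Let $\mathcal G$ be the event that all $M_d$ are at most 5 and at least one equals 1. On $\mathcal G$ the digits of $Y$ are the numbers $M_d$, so slot $r+2$ is a success if it is reached.

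\subsection{Choosing the parameters}

Using \eqref{eq:Ft} as the definition of $F[t]$, define
\begin{align*}
C_{r+1}&=2+2.4\cdot1_{\mathcal G^c},\\
C_t&=1+m_{F[t]}1_{\{F[t]\neq k_t\}}+C_{t+1}1_{\{F[t]=k_t\}}\quad\forall t\in\{1,\ldots,r\}.
\end{align*}
Given the targets $k_t,\ldots,k_r$, the quantity $C_t$ is a bounded function of the counts $N_t,\ldots,N_r$ and $(M_d)$.

\begin{lem}\label{lem:design}
For each $t\in\{1,\ldots,r+1\}$ there are targets $k_t,\ldots,k_r$ and rates $\sigma_t,\ldots,\sigma_r$, $(\rho_d)$ with the following property: If the counts are independent Poisson variables with these rates as means, then $\expect{C_t}<z_\infty$.
\end{lem}
\begin{proof}
We use backward induction. For $t=r+1$, take $\rho_d=1$ for all $d$. Since $P[M_d\geq6]\le\expect{\binom{M_d}{6}}=1/720$,
$$P[\mathcal G^c]\le(1-1/e)^8+8/720<0.04.$$
So $\expect{C_{r+1}}<2.1<z_\infty$.

Now fix parameters for $t+1$ that give $\expect{C_{t+1}}=V<z_\infty$. Let $\rho=\sum_{d\geq t}\rho_d$ and take an integer $k>\max\{\rho,1\}$. Set
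$$k_t=k,\qquad\sigma_t=\lambda(1-\rho/k),$$
and replace $\rho_d$ by $\lambda\rho_d/k$ for each $d\geq t$. Leave the other parameters unchanged. Under the new rates, $F[t]$ is Poisson with mean exactly $\lambda$. Therefore \eqref{eq:poisson} gives
\begin{equation}\label{eq:gain}
\expect{C_t}=z_\infty+\pi_k\big(\expect{C_{t+1}|F[t]=k}-m_k\big).
\end{equation}
Given $F[t]=k$, the counts $(M_d)_{d\geq t}$ are multinomial counts from $k$ trials with probabilities $\rho_d/k$, where $\rho_d$ denotes the old rate. As $k\to\infty$, they converge in total variation to independent Poisson variables with the old rates. The other arguments of $C_{t+1}$ are independent of these counts and of $F[t]$, and they keep their old laws. Hence $\expect{C_{t+1}|F[t]=k}\to V$. Since $m_k\to z_\infty>V$, the last term of \eqref{eq:gain} is negative for large $k$.
\end{proof}

\subsection{Returning to finite $n$}

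Fix the parameters that Lemma \ref{lem:design} supplies for $t=1$, and let $V<z_\infty$ be the resulting Poisson expectation of $C_1$. Define $C_1^{(n)}$ in the same way as $C_1$, with $m_{n,k}$ in place of $m_k$. Since $z_n\le2.4$, the algorithm satisfies $\expect{Z}\le\mathbb E[C_1^{(n)}]$.

The functions $C_1^{(n)}$ are uniformly bounded, and they converge pointwise to $C_1$ by Lemma \ref{lem:limit}. The finitely many type counts converge jointly in total variation to the independent Poisson variables. Thus
$$\limsup_{n\to\infty}z_n^*\le V<z_\infty=\lim_{n\to\infty}z_n.$$
This proves Theorem \ref{thm:false} with $\epsilon=(z_\infty-V)/2$. The gain comes from an extremely rare event, and no attempt is made to optimize $\epsilon$ or $n_0$.

\section{Converse}\label{sec:converse}

A lower bound must allow several groups to transmit together, so that the feedback no longer identifies the group sizes. The situations that result are described below by measures.

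\begin{thm}\label{thm:converse}
For $n\le11$ we have $z_n^*=z_n$. For every $n$ we have $z_n-0.0004\le z_n^*\le z_n$.
\end{thm}

The proof occupies this section and the next. Define
$$\gamma=z_3-1\in(0.7879,0.788),\quad c_4=z_4-2\in(0.1345,0.1346),\quad c_5=z_5-2\in(0.1557,0.1558).$$

\subsection{Preliminaries}

A \emph{behavior} $\omega$ assigns a nonnegative number of packets to every finite feedback sequence. It generates the feedback $F[t]=\omega(F[1],\ldots,F[t-1])$ and a capture time $Z(\omega)$. The behavior of a population is the sum of the behaviors of its members.

A \emph{state} is a finite nonnegative measure $\mu$ on behaviors (with the product $\sigma$-algebra). Its mass is $|\mu|$. Products of states denote convolutions, which describe independent populations. A \emph{user} is a state of mass 1 supported on $\{0,1\}$-valued behaviors. A general state of mass 1 is a virtual device in the sense of \cite{neely}. Define
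$$J(\mu)=\int(Z-1)\,d\mu.$$
This functional is linear and nonnegative. Every algorithm defines a user $\xi$ for which $\expect Z=1+J(\xi^n)$.

Suppose the total feedback on the first slot is $f$. Let $\mu_k$ be the restriction of $\mu$ to behaviors that send $k$ packets on that slot, mapped forward by $\omega\mapsto\omega(f,\cdot)$. The value of $f$ is clear from context and is suppressed. In particular, $|\mu_k|$ does not depend on it. We have $(\mu\nu)_k=\sum_l\mu_l\nu_{k-l}$ and
\begin{equation}\label{eq:rec}
J(\mu)=|\mu|-|\mu_1|+\sum_{f\neq1}J(\mu_f).
\end{equation}
The next lemma allows a family of lower bounds to be used on the right side of \eqref{eq:rec} while it is being proven.

\begin{lem}\label{lem:ind}
Let $\mathcal C$ be a set of pairs $(\mu,w)$ with $w\le2|\mu|$. Suppose that for each $(\mu,w)\in\mathcal C$ there are finitely many pairs $(\mu^{(f)},w^{(f)})\in\mathcal C$, indexed by distinct $f\neq1$, such that $\mu^{(f)}\le\mu_f$ and
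$$J(\mu)-w\geq\sum_f\big(J(\mu^{(f)})-w^{(f)}\big).$$
Then $J(\mu)\geq w$ for all $(\mu,w)\in\mathcal C$.
\end{lem}
\begin{proof}
We claim $J(\mu)-w\geq-2\mu(Z>T)$ for all pairs and all integers $T\geq0$. This is clear for $T=0$. The induction step follows from $\sum_{f\neq1}\mu_f(Z>T)=\mu(Z>T+1)$. If $J(\mu)$ is finite, then $\mu(Z>T)\to0$.
\end{proof}

\subsection{Virtual devices without divisibility}

\begin{lem}\label{lem:triple}
For any states $\alpha,\beta,\phi$, the state $\mu=(\alpha^2+\frac52\alpha\beta+\beta^2)\phi^3$ satisfies $J(\mu)\geq\gamma|\mu|$.
\end{lem}
\begin{proof}
Define $Q_{kl}=|\alpha_k||\alpha_l|+\frac54(|\alpha_k||\beta_l|+|\alpha_l||\beta_k|)+|\beta_k||\beta_l|$. For $k,l\in\{0,1\}$, the state $\mu_{2k+3l}$ dominates $(\alpha_k^2+\frac52\alpha_k\beta_k+\beta_k^2)\phi_l^3$, which has the same form as $\mu$. By \eqref{eq:rec} and Lemma \ref{lem:ind}, it suffices to show
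$$(1-\gamma)|\mu|+\gamma(Q_{00}+Q_{11})(|\phi_0|^3+|\phi_1|^3)\geq2Q_{01}|\phi_0|^3+3Q_{00}|\phi_0|^2|\phi_1|.$$
Use $|\mu|\geq(Q_{00}+2Q_{01}+Q_{11})(|\phi_0|+|\phi_1|)^3$, and scale so that $|\phi_1|=p$ and $|\phi_0|=1-p$. The goal becomes $DQ_{00}+EQ_{11}\geq2GQ_{01}$, where
$$E=1-3\gamma p(1-p),\qquad D=E-3p(1-p)^2,\qquad G=(1-p)^3-1+\gamma.$$
By \eqref{eq:ratio} for $n=3$, the cubic $D$ is nonnegative on $[0,1]$ with a double root at $p_3$. So $D=(1-p/p_3)^2(1-3p_3^2p)$. If $G\le0$ we are done, so assume $G>0$, which forces $p<0.41$. We have
$$Q_{01}\le\tfrac54(|\alpha_0|+|\beta_0|)(|\alpha_1|+|\beta_1|)\le\tfrac54\sqrt{Q_{00}Q_{11}},$$
so it is enough to show $(\frac54G)^2\le DE$. Let $L=0.985-1.31p+0.5p^2$. For $0\le p<0.41$, expansion gives
\begin{align*}
(1-p/0.41)L-\tfrac54G&\geq p(0.037-0.055p)\geq0,\\
(1-0.51p)\big(1-2.364p(1-p)\big)-L^2&\geq(0.029-0.294p+0.868p^2)+p^3(0.104-0.25p)\geq0.
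\end{align*}
Since $D\geq(1-p/0.41)^2(1-0.51p)$ and $E\geq1-2.364p(1-p)$, the result follows.
\end{proof}

\begin{lem}\label{lem:pair}
For any states $\alpha,\beta,\phi$, the state $\Lambda(\alpha,\beta,\phi)=\alpha^2\phi^5+\frac83\alpha\beta\phi^4+\frac43\beta^2\phi^3$ satisfies
$$J(\Lambda(\alpha,\beta,\phi))\geq|\phi|^3(|\alpha||\phi|+|\beta|)^2.$$
\end{lem}
\begin{proof}
Call the state $\mu$ and the bound $w$. If $|\phi_0|=0$, the first slot fails and $J(\mu)\geq|\mu|\geq w$. Otherwise we can assume $|\phi_0|=1$, since a scalar in $\phi$ can be absorbed into $\alpha$ and $\beta$. Write $t=|\phi_1|$, $x_k=|\alpha_k|$, $y_k=|\beta_k|$. Then
\begin{align*}
|\mu|-w&\geq\tfrac23(x_0+x_1)(y_0+y_1)(1+t)^4+\tfrac13(y_0+y_1)^2(1+t)^3,\\
|\mu_1|&=2x_0x_1+5tx_0^2+\tfrac83(x_0y_1+x_1y_0+4tx_0y_0)+\tfrac43(2y_0y_1+3ty_0^2).
\end{align*}
Comparison of coefficients shows
$$\mu_0=\Lambda(\alpha_0,\beta_0,\phi_0),\qquad\mu_2\geq\Lambda(\alpha_1,\beta_1+\tfrac52\alpha_0\phi_1,\phi_0),\qquad\mu_3\geq\tfrac43\beta_0^2\phi_1^3.$$
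Lemma \ref{lem:triple} and $\gamma>3/4$ give $J(\mu_3)\geq t^3y_0^2$. Put $R_0=x_0+y_0$ and $R_2=x_1+y_1+\frac52tx_0$. By Lemma \ref{lem:ind}, it suffices to show
$$|\mu|-w-|\mu_1|+R_0^2+R_2^2+t^3y_0^2\geq0.$$
Substitute the two expressions above and subtract $(R_0-R_2-ty_0)^2$. What remains is
\begin{align*}
&\tfrac23\big[(1+t)^4-1\big]x_0y_1+\tfrac23\big[(1+t)^4-1-3t\big]x_1y_0+\tfrac23(1+t)^4x_1y_1+\tfrac13(1+t)^3y_1^2\\
&\quad+\tfrac23\big[(1+t)^3-1-3t\big]y_0y_1+\tfrac13(1+t)(1-2t)^2y_0^2\\
&\quad+\tfrac13\big[(1+t)(1-2t)^2+(1-t)^2(1+2t)+2t^3+2t^4\big]x_0y_0.
\end{align*}
Every term is nonnegative.
\end{proof}

A product of powers of states in which no exponent is 1 can be written as $\alpha^2\phi^3$. If also no exponent is 3, it can be written as $\alpha^2\phi^5$. Taking $\beta=0$ in the two lemmas gives, for such a product $\mu$,
\begin{align}
J(\mu)&\geq\gamma|\mu|\quad\mbox{if no exponent is 1},\label{eq:no1}\\
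J(\mu)&\geq|\mu|\quad\mbox{if no exponent is 1 or 3}.\label{eq:no13}
\end{align}
Larger groups need a bound that uses the restriction to one packet per user. Its proof is given in Section \ref{sec:two}.

\begin{lem}\label{lem:two}
Let $\xi,\eta$ be users and let $i,j\geq4$. Then $J(\xi^i\eta^j)\geq1+c$, where $c=c_4$ if $\min\{i,j\}=4$ and $c=c_5$ otherwise.
\end{lem}

\subsection{Case $n\le11$}

The cases $n\le2$ are in \cite{neely}, so let $n\geq3$. Suppose the user $\xi$ transmits on the first slot with probability $p$. Then $(\xi^n)_k=P_{n,p}(k)a^k\bar a^{n-k}$ for some users $a,\bar a$. Fix $\zeta\le2.4$. Define $\ell_0=\ell_n=\zeta$, $\ell_1=0$, $\ell_{n-1}=1$, and for $2\le k\le n-2$,
$$\ell_k=\begin{cases}z_3&\mbox{if }3\in\{k,n-k\},\\ z_{\min\{k,n-k,5\}}&\mbox{otherwise.}\end{cases}$$
By \eqref{eq:no1}, \eqref{eq:no13}, and Lemma \ref{lem:two}, we have $1+J(a^k\bar a^{n-k})\geq\ell_k$ for $2\le k\le n-1$. Applying Lemma \ref{lem:ind} to the feedback values $0$ and $n$ shows that $z_n^*\geq\zeta$ whenever
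\begin{equation}\label{eq:suff}
\sum_{k=0}^n(1+\ell_k-\zeta)P_{n,p}(k)\geq0\quad\forall p\in[0,1].
\end{equation}
Note that $\ell_k\geq m_{n,k}$ when $1\le\min\{k,n-k\}\le5$. For $n\le11$ this covers all $k\in\{1,\ldots,n-1\}$. So \eqref{eq:bellman} implies \eqref{eq:suff} with $\zeta=z_n$, and $z_n^*=z_n$.

\subsection{Case $n\geq12$}

Take $\zeta=z_n-0.0004$. Condition \eqref{eq:suff} follows if $\psi(s)=\sum_k(1+\ell_k-\zeta)\binom nks^k$ is nonnegative for all $s\geq0$. Put $\tau=(n-\frac52)s$.

First suppose $\tau\le1.3$. We have $\binom nks^k\geq\tau^k/k!$ for $k\le3$, and the AM-GM inequality gives $\binom nks^k\le\tau^k/k!$ for $k\geq6$. Also, $m_{n,k}-\ell_k\le z_k-z_5$ for $6\le k\le n-6$. So \eqref{eq:bellman} and Lemma \ref{lem:range} give
$$\psi(s)\geq0.0004\Big(\tau+\frac{\tau^2}2+\frac{\tau^3}6\Big)-\Big(0.11\frac{\tau^6}{6!}+0.12\frac{\tau^7}{7!}+0.25\sum_{k\geq8}\frac{\tau^k}{k!}\Big).$$
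At $\tau=1.3$ the first term exceeds $0.001$ and the subtracted term is below $0.001$. The ratio of the subtracted term to the first increases with $\tau$. Hence $\psi(s)\geq0$.

Now suppose $\tau\geq1.3$, and consider
$$\psi'(s)/n=\sum_{k\geq1}(1+\ell_k-\zeta)\binom{n-1}{k-1}s^{k-1}.$$
Only the terms $k=1$ and $k=n-1$ can be negative. The last three terms sum to at least $s^{n-3}[0.6\binom{n-1}2-0.4(n-1)s+s^2]$, which is positive because the discriminant is negative. Since $\binom{n-1}ks^k\geq\tau^k/k!$ for $k\le3$ and $\binom{n-1}4s^4\geq0.97\tau^4/24$, the first five terms sum to at least
$$-1.4+0.6\tau+0.193\tau^2+0.122\tau^3+0.03\tau^4>0.$$
So $\psi$ is increasing in this range. This proves Theorem \ref{thm:converse}, given Lemma \ref{lem:two}.

\section{Proving Lemma \ref{lem:two}}\label{sec:two}

After one slot, two groups of sizes $i,j\geq4$ give rise to mixtures of the states
$$\nu_{kl}=a^k\bar a^{i-k}b^l\bar b^{j-l}.$$
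Here the users $a,b$ describe members of the two groups who transmitted, and $\bar a,\bar b$ describe those who did not. An exponent equal to 1 indicates a user who is alone in its class. Since the feedback reveals only $k+l$, that user cannot always be exploited.

\subsection{Three transmitters}

\begin{lem}\label{lem:three}
For any users $a,\bar a,b,\bar b$ and any $i,j\geq4$:
\begin{align}
J(\nu_{21}+\nu_{12})&\geq7/8,\label{eq:La}\\
J(\nu_{30}+\nu_{21})&\geq4/5\quad\mbox{if }i=4,\label{eq:Lb}\\
J(3\nu_{30}+4\nu_{21})&\geq3\gamma+2\quad\mbox{if }i\geq5.\label{eq:Lc}
\end{align}
\end{lem}
\begin{proof}
In this proof, success and idle probabilities refer to the first slot. Consider a product of users with exponents $n_g\geq2$, transmission odds $o_g$, and idle probability $r^2>0$. Bernoulli's inequality gives $1/r=\prod_g(1+o_g)^{n_g/2}\geq1+\frac12\sum_gn_go_g$. So its success probability $r^2\sum_gn_go_g$ is at most $2r(1-r)$. This bound also holds when $r=0$. If one more user, with transmission probability $v$, is added, the success probability is at most
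$$\theta(v,r)=vr^2+2(1-v)r(1-r).$$
We have $\theta\le1/2$ when $v\le1/2$. Also, $\partial\theta/\partial r\geq0$ when $v\geq1/2$ or $r\le1/2$. Let $u,\bar u,v$ be the transmission probabilities of $a,\bar a,b$.

For \eqref{eq:La}, the two success probabilities sum to at most $\theta(v,r_1)+\theta(u,r_2)$, with $r_1\le U=1-u$ and $r_2\le V=1-v$. If $u,v\le1/2$, this is at most 1. Otherwise, by monotonicity, it is at most
$$\theta(v,U)+\theta(u,V)=m^2+UV(2-3m),\qquad m=U+V.$$
For $m\le1$ this is at most 1, since $UV\le m^2/4$. For $m\geq1$ it is at most $-2m^2+5m-2\le9/8$, since $UV\geq m-1$. Now \eqref{eq:rec} gives \eqref{eq:La}.

Next, let $r^2$ be the idle probability of $a^2\bar a^{i-2}\bar b^{j-1}$, and let $\sigma^2$ be that of $\nu_{30}=a^3\bar a^{i-3}\bar b^j$. Comparing exponents shows $\sigma^2\geq r^3$. The success probability of $\nu_{21}$ is at most $\max\{r^2,2r(1-r)\}$.

For \eqref{eq:Lb}, if this maximum is $r^2$, the two success probabilities sum to at most $1-r^3+r^2\le31/27$. Otherwise, they sum to at most 1 when $\bar u\le1/2$, and to at most $\bar u+2\bar u(1-\bar u)\le9/8$ when $\bar u>1/2$. All these bounds are below $6/5$.

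For \eqref{eq:Lc}, if the maximum is $2r(1-r)$, then $J(\nu_{21})\geq1/2$ and \eqref{eq:no1} finishes the proof. Otherwise $J(\nu_{21})\geq1-\sigma^{4/3}$, while \eqref{eq:rec} and \eqref{eq:no1} give $J(\nu_{30})\geq1-2\sigma(1-\sigma)+\gamma\sigma^2$. The AM-GM inequality gives $\sigma^{4/3}\le\frac47\sigma+\frac{49}{108}\sigma^2$. Hence
$$J(3\nu_{30}+4\nu_{21})-3\gamma-2\geq2.636-8.286\sigma+6.548\sigma^2>0.$$
\end{proof}

\subsection{Reduction to a polynomial inequality}

Let $\mu=\xi^i\eta^j$, and let $s,t$ be the odds that $\xi,\eta$ transmit on the first slot. Assume for now that both are finite. Define
$$A_k=\binom iks^k,\quad B_l=\binom jlt^l,\quad x=A_1,\quad y=B_1,\quad W=(1+s)^i(1+t)^j.$$
We have $\frac38x^2\le A_2\le\frac12x^2$. For $i\geq5$ we have $A_2\geq0.4x^2$ and $A_3\geq0.08x^3$. Also,
\begin{equation}\label{eq:newton}
A_1^2=\tfrac{2i}{i-1}A_0A_2,\qquad A_{i-1}^2=\tfrac{2i}{i-1}A_{i-2}A_i,
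\end{equation}
so $A_1\le A_0+A_2$ and $A_{i-1}\le A_{i-2}+A_i$. Define $S=A_1+A_{i-1}$ and $N=(1+s)^i-S$. Then $S\le N$. For $i\geq5$ this follows from the last two inequalities, and for $i=4$ we have $N-S=(1-s)^4$. The same facts hold for the $B_l$.

If one group transmits surely, the first slot fails. With probability at least $1/2$ it leaves no exponent equal to 1, so $J(\mu)\geq1+\gamma/2>1+c$. This disposes of infinite odds.

We have $W\mu_f=\sum_{k+l=f}A_kB_l\nu_{kl}$, where the four users depend on $f$. By \eqref{eq:rec}, the goal is
$$\sum_{f\neq1}J(W\mu_f)-x-y-cW\geq0.$$
By Lemma \ref{lem:ind}, we may replace $J(\nu_{00})$ and $J(\nu_{i0})$ by $1+c$. Call the resulting left side $\Phi$. Interchange the groups if necessary so that $y\le x$. There are three cases, with the following constants.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|}\hline
Case&$c$&$g$&$h$&$\kappa$&$q$&$q'$\\ \hline\hline
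I: $i=4$&$c_4$&1&0.67&0.128&0.246&0.054\\ \hline
II: $i\geq5$, $j\geq5$&$c_5$&$\gamma$&$\gamma$&0.14&0.252&0.063\\ \hline
III: $i\geq5$, $j=4$&$c_4$&$\gamma$&0.762&0.14&0.227&0.069\\ \hline
\end{tabular}
\end{center}

\subsubsection{Feedback 2}
We claim
\begin{equation}\label{eq:f2}
J(W\mu_2)\geq gA_2+hxy+g'B_2,
\end{equation}
where $g'=3/4$ if $i=4$ and $j\geq5$, and $g'=g$ otherwise. With $X=a\bar b$, $Y=b\bar a$, and $\chi=\bar a^{i-2}\bar b^{j-2}$, we have
$$W\mu_2=\chi(A_2X^2+xyXY+B_2Y^2).$$
In Case I with $j\neq5$, apply \eqref{eq:no13} to $\chi(\sqrt{A_2}X+\sqrt{B_2}Y)^2\le W\mu_2$. In Case I with $j=5$, apply Lemma \ref{lem:pair} to
$$\Lambda\big(\sqrt{A_2}\,a\bar a,\ \sqrt{3B_2/4}\,b\bar a^2,\ \bar b\big)\le W\mu_2.$$
This gives $(\sqrt{0.375}\,x+\sqrt{0.3}\,y)^2$, which implies \eqref{eq:f2}.

In Cases II and III, write $\chi=\chi'^2\phi^3$. Choose $\delta\in[0,1]$ so that $\frac52\delta\sqrt{A_2B_2}=\min\{xy,\frac52\sqrt{A_2B_2}\}$. Apply Lemma \ref{lem:triple} with $\alpha=\sqrt{\delta A_2}\,\chi'X$ and $\beta=\sqrt{\delta B_2}\,\chi'Y$, and apply \eqref{eq:no1} to the unused parts of $\nu_{20}$ and $\nu_{02}$. The total is $\gamma(A_2+B_2+\min\{xy,\frac52\sqrt{A_2B_2}\})$, which implies \eqref{eq:f2}.

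\subsubsection{Feedback 3}
We claim
\begin{equation}\label{eq:f3}
J(A_3\nu_{30}+A_2y\,\nu_{21}+xB_2\nu_{12})\geq0.2x^2y+\kappa xy^2+\gamma A_31_{\{i\geq5\}}.
\end{equation}
The number $m=\frac38xy^2$ is at most both $A_2y$ and $xB_2$. Apply \eqref{eq:La} to $m(\nu_{21}+\nu_{12})$.

If $i=4$, let $m'=\frac14xy(x-y)$. Then $m'\le x^3/16=A_3$ and $m+m'\le A_2y$. So \eqref{eq:Lb} applies to $m'(\nu_{30}+\nu_{21})$, and the total $\frac78m+\frac45m'$ proves \eqref{eq:f3}.

If $i\geq5$, let $m'=0.4x^2y-m$. Maximizing over $y$ shows $\frac34m'\le0.08x^3\le A_3$. Apply \eqref{eq:Lc} to $m'(\frac34\nu_{30}+\nu_{21})$, and \eqref{eq:no1} to the rest of $\nu_{30}$. The total $\frac78m+\frac12m'+\gamma A_3$ proves \eqref{eq:f3}.

\subsubsection{The other terms}
Each remaining $\nu_{kl}$ receives the bound 0 if it has an exponent equal to 1. Otherwise it receives $\gamma$ by \eqref{eq:no1}, or 1 by \eqref{eq:no13} when $i=j=4$. Distribute $-cW$ by charging $cA_kB_l$ to each pair $(k,l)$, and group the pairs by $l$.

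For $l\geq3$ with $l\neq j-1$, the net contribution is at least $(\gamma/2-c)(N+S)B_l$, because $S\le N$. For $l=j-1$ it is at least $-c(N+S)B_{j-1}$. If $j\geq5$, the sum over $l\geq3$ is nonnegative, since $\gamma/2-c\geq c$ and $B_{j-1}\le B_{j-2}+B_j$. If $j=4$, then \eqref{eq:newton} gives
$$(\gamma/2-c_4)B_4-c_4B_3\geq-\frac{2c_4^2}{3(\gamma/2-c_4)}B_2\geq-0.047B_2.$$
Put $c'=c$ if $j\geq5$ and $c'=0.182$ if $j=4$. Apart from \eqref{eq:f3}, the pairs with $l\geq2$ therefore contribute at least
$$B_2\big[(g'-c')N-c'S\big]\geq y^2(qN-q'S).$$
The last step uses the lower bounds on $B_2$ and the inequality $S\le N$.

Define $K=g-c-cy+qy^2$ and $K'=c+cy+q'y^2$. Adding all the contributions gives
\begin{align}
\Phi&\geq1-(1+c)(x+y)+(h-c)xy+0.2x^2y+\big(q+(\kappa-q')x\big)y^2+\Omega,\label{eq:master}\\
\Omega&=K\sum_{k=2}^{i-2}A_k-K'A_{i-1}+(K+1+c-g)A_i.\nonumber
\end{align}
Minimizing quadratics in $y$ shows that $0<K'\le0.4K$ in Case I, and that $0<K'\le K$ and $K-\frac58K'\geq0.44$ in Cases II and III. In particular,
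\begin{equation}\label{eq:six}
\Omega\geq K(A_2+A_3)\geq K(0.4x^2+0.08x^3)\quad\mbox{if }i\geq6.
\end{equation}

\subsection{The range $x\geq2.2$}

In Case I, \eqref{eq:newton} and the AM-GM inequality give
$$\Omega\geq A_2\Big(K-\frac{2K'^2}{3K}\Big)\geq A_2\Big(K-\frac4{15}K'\Big)\geq x^2(0.311-0.064y).$$
So
$$\Phi\geq(1-1.135x+0.311x^2)+y(-1.135+0.535x+0.136x^2).$$
In Cases II and III we have $\Omega\geq KA_2+(K-\frac58K')A_3$. This follows in the same way for $i=5$, and from \eqref{eq:six} for $i\geq6$. So
$$\Phi\geq(1-1.156x+0.252x^2+0.035x^3)+y(-1.156+0.627x+0.137x^2).$$
All four polynomials in parentheses are positive at $x=2.2$ and increasing beyond it.

\subsection{The range $x\le2.2$}

For $i\in\{4,5\}$, let $H_i(x)=\sum_k(1+m_{i,k}-z_i)A_k$. By \eqref{eq:bellman}, this polynomial is nonnegative for $x>0$ and has a double root at $1/u_i$, where $u_i=(1-p_i)/(ip_i)$. Here $0.575<u_4<0.576$ and $0.638<u_5<0.6382$. Comparing coefficients gives
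\begin{align*}
H_4(x)&=(1-u_4x)^2\big[1+(2u_4-1-c_4)x+x^2/(256u_4^2)\big],\\
H_5(x)&=(1-u_5x)^2\big[1+d_1x+d_2x^2+d_3x^3\big],
\end{align*}
where
$$d_1=2u_5-1-c_5\geq0.12,\quad d_2=0.4(\gamma-c_5)-u_5^2+2u_5d_1\geq-0.002,\quad d_3=1/(3125u_5^2)\geq0.0007.$$
Both brackets are at least 1 for $x\geq0$. Thus $H_i(x)\geq(1-u_ix)^2$.

View the right side of \eqref{eq:master} as a quadratic in $y$, first for $i\in\{4,5\}$. Its constant term is $H_i(x)$ in Cases I and II. In Case III it is at least $H_5(x)+(c_5-c_4)x\geq H_5(x)+0.021y$. For $x\le2.2$, the sum $\sum_{k\geq2}A_k$ is at most $0.532x^2$ if $i=4$ and $0.619x^2$ if $i=5$. Also, $A_3\le0.1375x^2$ if $i=4$, and $q'A_4\le qA_3$ if $i=5$. Therefore
\begin{align*}
\mbox{I:}\quad&\Phi\geq(1-u_4x)^2+y(-1.135+0.535x+0.128x^2)+y^2(0.246+0.074x+0.084x^2),\\
\mbox{II:}\quad&\Phi\geq(1-u_5x)^2+y(-1.156+0.632x+0.103x^2)+y^2(0.252+0.077x+0.1x^2),\\
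\mbox{III:}\quad&\Phi\geq(1-u_5x)^2+y(-1.114+0.627x+0.116x^2)+y^2(0.227+0.071x+0.09x^2).
\end{align*}
The last two bounds also hold for $i\geq6$. Indeed, \eqref{eq:six} is the expression for $i=5$ with the terms in $A_4$ and $A_5$ deleted. Those terms contribute $x^4(0.00032x-0.008c)\le0$ to the constant term and a nonpositive amount to the coefficient of $y$. The bound on the coefficient of $y^2$ needs only the term $0.4qx^2$ from $\Omega$.

Subtract $(1-ux-\frac23y)^2$ from each bound, with $u=u_4$ in Case I and $u=u_5$ otherwise. The remainder is at least $y\Theta(x,y)$, where
\begin{align*}
\mbox{I:}\quad&\Theta=0.198-0.233x+0.128x^2+y(-0.199+0.074x+0.084x^2),\\
\mbox{II:}\quad&\Theta=0.177-0.220x+0.103x^2+y(-0.193+0.077x+0.1x^2),\\
\mbox{III:}\quad&\Theta=0.219-0.225x+0.116x^2+y(-0.218+0.071x+0.09x^2).
\end{align*}
Since $\Theta$ is affine in $y$, it suffices to check $y=0$ and $y=x$. At $y=0$, each quadratic has negative discriminant. At $y=x$, the inequality $x^3\geq\frac32x^2-\frac9{16}x$ gives the respective lower bounds
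$$0.198-0.480x+0.328x^2,\qquad0.177-0.470x+0.330x^2,\qquad0.219-0.494x+0.322x^2.$$
These also have negative discriminants. Hence $\Phi\geq0$ in every case, which proves Lemma \ref{lem:two}.

\section{Conclusion}

For $n$ indistinguishable users with exact transmitter-count feedback, group splitting was shown to be optimal when $n\le11$ and within $0.0004$ slots of optimal for every $n$. It was also shown to be suboptimal for all sufficiently large $n$, which answers the first open question of \cite{neely} in the negative. The improvement uses the sizes of groups that splitting would have discarded. The smallest $n$ with $z_n^*<z_n$, and the exact value of $z_n^*$ for $n\geq12$, remain unknown.

\end{document}
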